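# Data-Driven Reachability Analysis and Predictive Control of Unknown Nonlinear Systems using a Randomly Perturbed Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reachability analysis and predictive control from noisy input-output data when the dynamics and the output map are unknown and no observability is assumed. The plant is any Lipschitz system with $n$ bounded states and $m$ inputs. One output channel carries a small random distortion of known size and smoothness $\kappa$, drawn once, independently of the plant, and never revealed. Our guarantees hold with high probability over this distortion and for worst-case bounded noise.

We prove that two states which agree on a family of short tests respond alike to every input sequence. Suppose the plant can be reset and its incremental gains grow at most polynomially. Then its output reachable sets over $N$ steps can be computed to accuracy $\varepsilon$ from $\varepsilon^{-(\kappa n+2m)}$ experiments at noise level $\varepsilon^\kappa$, both up to factors polynomial in $N$ and $\log(1/\varepsilon)$, without knowing $n$. The noise exponent is sharp: for non-integer $\kappa>1$ and sufficiently many states and inputs, noise of order $(N\varepsilon)^\kappa\le\varepsilon/N$ forces a number of experiments exponential in $N$.

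Finally, given a bound on $n$, a nondegenerate input and polynomially small noise, we construct an output-feedback predictive controller. It violates the constraints only polynomially many times in $1/\varepsilon$ whenever model-based state feedback can steer every state into a safe invariant set in a given number of steps with margin $\varepsilon$.

## 1. Introduction

Predictive control enforces constraints by examining the outputs that a plant can reach. Without a model, these sets must come from data. For controllable linear systems, one sufficiently rich experiment describes every trajectory [2]. For nonlinear systems, unmeasured states are a basic obstacle. Two experiments with equal outputs may leave the plant in different states, and the difference may appear only after one particular long input sequence, as in Moore's combination lock [3].

Existing worst-case guarantees avoid this obstacle by assumption. The reachable sets of [4, 5] and the mistake bounds of [6] use state measurements, while [7] postulates an input-output model of known lag. Farjadnia et al. [1], whose work is our starting point, use input-output data. They require the output matrix and the covering radius of the unmeasured data states. They also replace the unmeasured part of the state by an a priori box at every step, so their sets need not approach the exact ones. They leave open recursive feasibility, a data-driven notion of observability, and the case of an unknown output map and state dimension.

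A separate literature shows that typical sensors reveal the state [8–11]. These theorems restrict the dynamics, through genericity or conditions on periodic points, and do not quantify the admissible noise. The closest result to ours is [12, Theorem 1.19]: for any Lipschitz map without inputs on a compact set and a prevalent sensor, finitely many outputs determine the next one continuously. Quantitative versions hold at almost every point for diffeomorphisms [13], or under a rank condition on the dynamics [14]. For finite automata with arbitrary transitions, random state labels are known to give short distinguishing words and efficient learning [15, 16]. We know of no bound that covers all Lipschitz plants with inputs and noise.

We prove such a bound in the spirit of smoothed analysis [17]. The plant and the noise are worst-case, and only the sensor is perturbed. The method has a learning phase, which builds reachable sets from experiments, and a control phase, which can run on its own from online data.

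There are three contributions.

1. Theorem 1 is a quantitative Takens-type theorem for every Lipschitz plant with inputs and a randomly perturbed sensor.
2. Theorem 2 turns it into two-sided bounds on reachable sets, using resets and small noise. Theorem 3 shows that its noise exponent cannot be improved in general.
3. Theorem 4 gives feasibility and a finite bound on constraint violations under output feedback, relative to robust state feedback with a known model. It needs a nondegenerate input, a dimension bound and small noise, but neither resets nor stability.

Section 2 states the problem, Section 3 contains the algorithms and proofs, Section 4 gives an example, and Section 5 concludes.

## 2. Preliminaries and Problem Statement

### 2.1 Notations

We write $\|\cdot\|$ for the maximum norm, $\mathbb B$ for its closed unit ball, $x^{(i)}$ for the $i$-th entry of $x$, and $a_+=\max(a,0)$. A *word* $s=u_1\cdots u_k$ is a finite input sequence, of length $|s|=k$. The empty word is $\emptyset$, and $0^j$ consists of $j$ zero inputs.

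For non-integer $\kappa$, the $C^\kappa$ norm bounds all partial derivatives of order at most $\lfloor\kappa\rfloor$ and the $(\kappa-\lfloor\kappa\rfloor)$-Hölder constants of those of top order.

### 2.2 Set Representations

Reachable sets are represented by finite unions of zonotopes $\langle c,\varepsilon I\rangle=c+\varepsilon\mathbb B$. The input set is $\mathcal U=[-1,1]^m$. For $\rho\le1$, the grid $\mathcal U_\rho=\rho\mathbb Z^m\cap\mathcal U$ has at most $(3/\rho)^m$ points and lies within $\rho$ of every input. Any subset of $[-\eta,\eta]^n$ is covered by $(1+2\eta/\rho)^n$ balls of radius $\rho$ centered in that subset.

### 2.3 Problem Statement

Consider
$$x(k+1)=f(x(k),u(k))+w(k),\qquad y(k)=h(x(k))+v(k),\tag{1}$$
where $\mathcal X\subseteq[-\eta,\eta]^n$ with $\eta\ge1$, and $f:\mathcal X\times\mathcal U\to\mathcal X$ and $h:\mathcal X\to\mathbb R^p$ are unknown. Noise is admissible if $\|w(k)\|,\|v(k)\|\le\sigma$ and the state stays in $\mathcal X$. It may depend on $f$, on $h$ and on everything the algorithm does. Let $f_s(x)$ be the state reached from $x$ under the word $s$ without noise.

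An *experiment* resets the state to within $\sigma$ of a fixed unknown $x_0\in\mathcal X$, applies inputs and records the outputs. The *output reachable set* $\mathcal R_k$ is the set of all possible values of $y(k)$ in an experiment. The learning problem is to compute sets with
$$\mathcal R_k\subseteq\hat{\mathcal R}_k\subseteq\mathcal R_k+2\varepsilon\mathbb B,\qquad k=0,\dots,N.\tag{2}$$
The control problem is to enforce $y(k)\in\mathcal Y$ along a single trajectory. Throughout, $\varepsilon,\beta\in(0,1)$ are the accuracy and the failure probability, and $N\ge1$.

### 2.4 Main Assumptions

**Assumption 1.** Constants $L\ge1$ and $\gamma_0=1,\gamma_1,\dots$ are known such that $h$ is $L$-Lipschitz and
$$\|f(x,u)-f(x',u')\|\le L(\|x-x'\|+\|u-u'\|),\qquad \|f_s(x)-f_s(x')\|\le\gamma_{|s|}\|x-x'\|.$$

The gains $\gamma_j=L^j$ are always valid, so this is not a stability assumption. Put $G_k=\gamma_0+\dots+\gamma_k$. For points $x(j)\in\mathcal X$ and $s=u_1\cdots u_k$, telescoping gives
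$$\|x(0)-x\|\le\rho,\quad \|x(j)-f(x(j-1),u_j)\|\le\rho\ \ \forall j\quad\Longrightarrow\quad\|x(k)-f_s(x)\|\le G_k\rho.\tag{3}$$

**Assumption 2.** The plant $(\mathcal X,f,x_0)$ is fixed and $h$ is random. Constants $\theta\in(0,1]$ and $\kappa\ge1$ are known with the following property. If $0<r\le1$ and $z_1,\dots,z_j$ are at distance at least $r$ from $x$, then, given $h^{(1)}(z_1),\dots,h^{(1)}(z_j)$, the value $h^{(1)}(x)$ has a density bounded by $1/(2\theta r^\kappa)$.

This is a form of local nondeterminism [18]. An arbitrarily small distortion of any sensor $h_0$, such as $h_0(x)=Hx$, produces it.

**Lemma 1.** Let $\psi$ be smooth, equal to $1$ on $\frac12\mathbb B$ and zero outside the interior of $\mathbb B$. Let $\alpha_{j,z}$ be independent and uniform on $[-1,1]$, and put
$$g(x)=3^\kappa\theta\sum_{j\ge0}2^{-\kappa j}\sum_{z\in\mathbb Z^n}\alpha_{j,z}\,\psi(2^jx-z).$$
Then $h^{(1)}=h_0^{(1)}+g$ satisfies Assumption 2. For non-integer $\kappa>1$, every realization has $\|g\|_{C^\kappa}=O(\theta)$.

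*Proof.* Choose $j$ with $\frac32 2^{-j}\le r<3\cdot2^{-j}$, and let $z$ be a lattice point nearest to $2^jx$. The bump with index $(j,z)$ equals $1$ at $x$ and vanishes at every $z_i$. Given all other coefficients, $h^{(1)}(x)$ is therefore uniform on an interval of length at least $2\theta r^\kappa$.

The derivatives of order $i$ of level $j$ are $O(\theta2^{(i-\kappa)j})$, which is summable for $i\le q=\lfloor\kappa\rfloor$. Over a distance $\rho\le1$, the derivatives of order $q$ of $g$ change by $O\big(\theta\sum_j2^{(q-\kappa)j}\min(1,2^j\rho)\big)=O(\theta\rho^{\kappa-q})$. ∎

**Definition 1.** A list of pairs of states is *$r$-fresh* if each pair contains a point at distance at least $r$ from its partner and from all points of earlier pairs.

For a non-random $r$-fresh list $(a_i,b_i)_{i\le K}$, successive conditioning in Assumption 2 gives
$$\Pr\big[\,|h^{(1)}(a_i)-h^{(1)}(b_i)|\le t\ \text{ for all }i\,\big]\le\big(t/(\theta r^\kappa)\big)^K.\tag{4}$$

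## 3. Robust Data-driven Predictive Control

### 3.1 Learning Phase

Fix an integer $K\ge1$ and $r\in(0,1]$. A test holds the input at zero and then applies one other input:
$$\mathcal T=\{\emptyset\}\cup\{0^iu:\ 0\le i<2K,\ u\in\mathcal U_{r/L}\},\qquad d(x,x')=\max_{\tau\in\mathcal T}\|h(f_\tau(x))-h(f_\tau(x'))\|.$$

Tests cannot always recover the state, as the plant $f(x,u)=x$ shows. The next lemma shows that they either visit many fresh pairs or already account for every input sequence. Its third step is a metric version of the Hopcroft–Karp argument for automata [19].

**Lemma 2.** Under Assumption 1, every pair $x,x'\in\mathcal X$ has at least one of the following properties, neither of which depends on the realized sensor.

(a) Some $K$ of the pairs $(f_\tau(x),f_\tau(x'))$, $\tau\in\mathcal T$, form an $r$-fresh list.

(b) For every $L$-Lipschitz $h$ and every word $s$,
$$\|h(f_s(x))-h(f_s(x'))\|\le2K\,d(x,x')+20LK^2G_{|s|}\,r.$$

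*Proof.* Assume that (a) fails, and put $a_j=f_{0^j}(x)$ and $b_j=f_{0^j}(x')$.

*Step 1: the zero input.* Let $\Gamma_j$ be the graph on the $2j+2$ labeled points $a_0,b_0,\dots,a_j,b_j$. Its edges are the pairs $\{a_i,b_i\}$ with $i<j$ and all pairs at distance less than $r$. Let $J$ be the first $j$, possibly infinite, for which $a_j$ and $b_j$ are connected in $\Gamma_j$.

For $j<J$, let $c_j$ count the components after the edge $\{a_j,b_j\}$ is added, and set $c_{-1}=0$. This edge merges two components, so $c_j\le c_{j-1}+1$. If both $a_j$ and $b_j$ are closer than $r$ to earlier points, then $c_j\le c_{j-1}-1$. The remaining pairs form an $r$-fresh list. Since $c_j\ge1$, they are a strict majority among the indices $0,\dots,j$. As (a) fails, $J\le2K-2$.

A *chain* is a finite sequence of states in which each step is either a *jump* between $a_i$ and $b_i$ for some $i<J$, or a *link*. Its length is the total distance spanned by its links. Erasing loops leaves at most $J$ jumps and creates no links. A simple path in $\Gamma_J$ joins $a_J$ to $b_J$ by a chain of length at most $4Kr$.

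*Step 2: one arbitrary input.* We claim that, for $i<J$ and $u\in\mathcal U$, a chain of length at most $R=10Kr$ joins $f(a_i,u)$ to $f(b_i,u)$.

Put $\rho=3Kr$ and consider the continuous curves
$$a(\lambda)=f(a_i,(1-\lambda)u),\qquad b(\lambda)=f(b_i,(1-\lambda)u),\qquad\lambda\in[0,1],$$
which end at $a_{i+1}$ and $b_{i+1}$. If $\|a(0)-b(0)\|\le3\rho$, one link suffices. If both curves end within $\rho$ of their starting points, pass through $a_{i+1}$ and $b_{i+1}$. These are joined by a jump or by the chain of Step 1, so the length is at most $2\rho+4Kr=R$.

In the remaining case, let $\lambda^*$ be the first parameter at which one curve, say $a$, is at distance $\rho$ from its start. Choose $\lambda_1,\dots,\lambda_K\le\lambda^*$ with $\|a(\lambda_k)-a(0)\|=3kr$. The points $a(\lambda_k)$ are at least $3r$ from each other and more than $\rho\ge3r$ from every $b(\lambda_l)$. Rounding the inputs $(1-\lambda_k)u$ to $\mathcal U_{r/L}$ moves each point by at most $r$. This gives an $r$-fresh list of $K$ test pairs, a contradiction.

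*Step 3: an arbitrary word.* Let $s=u_1\cdots u_k$. Define the $i$-cost of a link $(z,z')$ as $\|f_{u_{i+1}\cdots u_k}(z)-f_{u_{i+1}\cdots u_k}(z')\|$, which is at most $\gamma_{k-i}\|z-z'\|$. Jumps cost nothing. The states $x,x'$ are joined by a chain of $0$-cost at most $\gamma_kR$: one jump if $J\ge1$, and one link otherwise.

Given a loop-free chain between the states reached after $i$ inputs, apply $f(\cdot,u_{i+1})$ to all its points. The image of a link has $(i+1)$-cost equal to the $i$-cost of that link. Replace the image of each jump by a chain from Step 2, and erase loops. The cost grows by at most $J\gamma_{k-i-1}R$.

After $k$ steps, $f_s(x)$ and $f_s(x')$ are joined by a chain with at most $2K$ jumps and length at most $2KRG_k$. The output changes by at most $d(x,x')$ on each jump, and by at most $L$ times the distance on each link. This proves (b). ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<t\le r\le1$. Let a non-random set $A\subseteq\mathcal X$ be covered by $M$ balls of radius $t/(2LG_{2K})$ centered in $\mathcal X$. With probability at least $1-M^2\big(2t/(\theta r^\kappa)\big)^K$, for all $x,x'\in A$ and all words $s$,
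$$d(x,x')\le t\quad\Longrightarrow\quad\|h(f_s(x))-h(f_s(x'))\|\le25LK^2G_{|s|}\,r.\tag{5}$$

*Proof.* By (4) and a union bound, with the stated probability every pair of centers with property (a) has $d>2t$. If $d(x,x')\le t$, the corresponding centers have $d\le2t$ and hence property (b). Their outputs after $s$ differ by at most $4Kt+20LK^2G_{|s|}r$. Returning from the centers to $x,x'$ adds at most $G_{|s|}t$. ∎

For $A=\mathcal X$ and $K=4n$, we have $M\le(C_0/t)^n$ with $C_0=1+4\eta LG_{8n}$. The failure probability is then at most $\beta^{2n}\le\beta$ when
$$K=4n,\qquad t=\beta\theta^2r^{2\kappa}/(4C_0).\tag{6}$$

**Corollary 1.** Let Assumptions 1 and 2 hold, and define $d_*$ like $d$, with $K=4n$ and all $u\in\mathcal U$. There is a constant $C$, depending only on $\beta,\theta,\kappa,n,\eta,L,G_{8n}$, such that with probability at least $1-\beta$,
$$\|h(f_s(x))-h(f_s(x'))\|\le C\,G_{|s|}\,d_*(x,x')^{1/(2\kappa+1)}\qquad\text{for all }x,x',s.$$

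*Proof.* Apply (6) with $r=2^{-i}$ and $\beta2^{-i}$ in place of $\beta$, for all $i\ge1$. The thresholds $t_i$ are proportional to $2^{-i(2\kappa+1)}$. Use (5) at level $i$ when $t_{i+1}<d_*\le t_i$, and at all levels when $d_*=0$. When $d_*>t_1$, use the trivial bound $2\eta L$. ∎

We now use the tests to merge experiments, as in automata learning [20]. Set
$$\delta=\frac{\varepsilon}{4L^2G_N},\qquad r=\frac{\varepsilon}{50NLK^2G_N}.$$
Choose $(K,t)$ either by (6), or by the following rule, which involves neither $n$ nor $\eta$:
$$K=\big\lceil2N\log_2(|\mathcal U_\delta|+1)+\log_2(1/\beta)\big\rceil,\qquad t=\theta r^\kappa/4.\tag{7}$$
The *signature* $Y(s)$ of a word is the vector of final outputs of the experiments $s\tau$, $\tau\in\mathcal T$. Its entry for $\tau=\emptyset$ is $\hat y(s)$.

**Algorithm 1 (Reachability from input-output experiments).**

1. Start with the list $S=(\emptyset)$ and measure $Y(\emptyset)$.
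2. Process the words $q\in S$ with $|q|<N$ in order of creation. For each $u\in\mathcal U_\delta$, measure $Y(qu)$.
   - If some $q'\in S$ has $\|Y(qu)-Y(q')\|\le3t/4$, set $F(q,u)=q'$.
   - Otherwise append $qu$ to $S$ and set $F(q,u)=qu$.
3. Set $S_0=\{\emptyset\}$ and $S_{k+1}=F(S_k\times\mathcal U_\delta)$. Return $\hat{\mathcal R}_k=\bigcup_{q\in S_k}\langle\hat y(q),\varepsilon I\rangle$ for $k\le N$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\sigma\le t/(16LG_{N+2K})$. With probability at least $1-\beta$ over the sensor, the following holds for all admissible noise.

For any input sequence of length $k\le N$, let $u_1,\dots,u_k$ be its rounding to $\mathcal U_\delta$, and put $q_0=\emptyset$ and $q_i=F(q_{i-1},u_i)$. Every experiment with this input sequence satisfies $\|y(k)-\hat y(q_k)\|\le\varepsilon$. In particular, (2) holds.

Algorithm 1 uses at most $(1+M_N|\mathcal U_\delta|)\,|\mathcal T|$ experiments, where $M_N$ is the largest number of states $f_s(x_0)$, $|s|\le N$, that are pairwise more than $t/(2LG_{2K})$ apart.

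*Proof.* Write $x_s=f_s(x_0)$. Under (6), apply Theorem 1 to $\mathcal X$. Under (7), apply it to the states $x_s$ given by grid words of length at most $N$, of which there are at most $(|\mathcal U_\delta|+1)^N$. In both cases (5) holds with probability at least $1-\beta$.

By (3), each signature entry has error at most $LG_{N+2K}\sigma+\sigma\le t/8$. Hence $d(x_{qu},x_{F(q,u)})\le t$, whereas distinct words of $S$ have $d>t/2$. The latter gives $|S|\le M_N$ and the count of experiments. The order of processing ensures $|F(q,u)|\le|q|+1$, so every $q_i$ is defined.

Put $H_i=h(f_{u_{i+1}\cdots u_k}(x_{q_i}))$. Applying (5) to $x_{q_{i-1}u_i}$ and $x_{q_i}$ gives
$$\|H_{i-1}-H_i\|\le25LK^2G_Nr=\varepsilon/(2N).$$
By (3), $\|y(k)-H_0\|\le LG_N(L\delta+\sigma)+\sigma\le\varepsilon/4+t/8$. Also $\|H_k-\hat y(q_k)\|\le t/8$. These errors sum to at most $\varepsilon$.

The first inclusion in (2) follows. For the second, each $q\in S_k$ is reached by some grid word, so $\hat y(q)$ is within $\varepsilon$ of $\mathcal R_k$. ∎

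To read the bound, suppose that $G_k$ grows at most polynomially and that $\rho$-separated sets of reachable states have $O(\rho^{-\nu})$ points. The value $\nu=n$ is always valid. Up to factors polynomial in $N$ and $\log(2/(\varepsilon\beta))$, rule (7) then gives
$$\theta^{-\nu}\varepsilon^{-(\kappa\nu+2m)}\ \text{ experiments at noise level }\ \theta\varepsilon^\kappa.\tag{8}$$
The algorithm adapts to $\nu$ without knowing it. For comparison, a grid of measured states and inputs has $\varepsilon^{-(n+m)}$ points, and a grid of input sequences has $\varepsilon^{-mN}$. For arbitrary gains and fixed $\theta,\beta$, rule (6) uses $O\big((NG_N/\varepsilon)^{2\kappa n+2m}\big)$ experiments.

**Remark 1.** If $\gamma_j$ decays exponentially, choose $N=O(\log(1/\varepsilon))$ with $2\eta L\gamma_N\le\varepsilon$. Replacing $x(k-N)$ by $x_0$ then changes the output by at most $\varepsilon$. Running $F$ on the last $N$ inputs therefore predicts $y(k)$ to within $2\varepsilon$ for all $k\ge N$.

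### 3.2 Noise Threshold

We next show that $\varepsilon^\kappa$ in (8) is the right noise level. The plant below contains many combination locks. Although it is chosen without knowing the sensor, one lock is likely to lie along the sensor's level sets.

**Theorem 3.** Let $\kappa>1$ be non-integer and $\Lambda\ge1$. There are $m$ and $n=m+3$, depending only on $\kappa$, and $C=C(\kappa,\Lambda)$ with the following property.

Let $h(x)=(h^{(1)}(x),x^{(1)},\dots,x^{(m)})$, where $h^{(1)}$ has any distribution on the functions on $[-2,2]^n$ with $C^\kappa$ norm at most $\Lambda$ and $\partial h^{(1)}/\partial x^{(n)}\ge1/2$. Let
$$\varepsilon\le1/C,\qquad N\ge4,\qquad C(N\varepsilon)^\kappa\le\sigma\le\varepsilon/N.$$
Consider any adaptive randomized algorithm that makes at most $2^{N-4}$ experiments, even one that is told $h$. There is a non-random plant with $\eta=2$ and $L,\gamma_j\le C$, and admissible noise, for which the algorithm violates (2) with probability at least $1/3$.

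*Proof.* The constants $C_i$ depend only on $\kappa$ and $\Lambda$. Put $a=c_0\varepsilon$, where $c_0$ is fixed below independently of $C$, and put $\rho=(N+2\Lambda+1)a$. For large $C$ we have $\rho\le1$. Write states as $(\xi,c,z,b)\in\mathbb R^m\times\mathbb R^3$.

*Level curves.* Consider the functions $\phi(c,z,b)$ on $[-\rho,\rho]^3$ with $C^\kappa$ norm at most $\Lambda$ and $\partial_b\phi\ge1/2$. Round their Taylor coefficients at $0$, up to order $\lfloor\kappa\rfloor$, to multiples of $\rho^\kappa$. This gives at most $C_1a^{-D}$ classes, where $D=\kappa\binom{\lfloor\kappa\rfloor+3}{3}$. Members of one class differ by at most $C_1\rho^\kappa$, which is at most $\sigma/2$ for large $C$.

Pick one $\phi$ in each class. For $0\le z\le a$, define the *curve* $P$ of the class by $\phi(c,z,P(c,z))=\phi(c,0,0)$. The derivative bounds show that $P$ exists, that $P(c,0)=0$, and that $P$ is $2\Lambda$-Lipschitz in $z$.

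Let $m=\lfloor D\rfloor+1$ and $\Xi=4a\mathbb Z^m\cap\mathcal U$. Give each $\xi\in\Xi$, independently and uniformly, a class with curve $P_\xi$, a password $\pi_\xi\in\{\pm1\}^{N-2}$, and a bit $\chi_\xi\in\{0,1\}$. Call $\xi$ *matched* if $h^{(1)}(\xi,\cdot)$ lies in its class. In that case
$$|h^{(1)}(\xi,c,z,P_\xi(c,z))-h^{(1)}(\xi,c,0,0)|\le\sigma.\tag{9}$$
For each $h$, the probability of no match is at most $(1-a^D/C_1)^{(4a)^{-m}}$. This is below $1/9$ for small $\varepsilon$.

*The plant.* Besides $x_0=(0,-1,0,0)$, the states are triples $(j,\xi,z)$ with $j\in\{0,\dots,N-1\}$, $\xi\in[-2,2]^m$ and $z\in[0,a]$, where $z=0$ unless $\xi\in\Xi$. A triple is placed at
$$\big(\xi,\ aj,\ z,\ P_\xi(aj,z)+\chi_\xi z\,\mathbf 1_{j=N-1}\big),$$
with last entry $0$ when $z=0$.

Let $\varphi$ act on each coordinate as the $2$-Lipschitz function that equals $4ai$ on $[4ai-a,4ai+a]$, $i\in\mathbb Z$, and is affine in between. The dynamics are
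$$\begin{aligned}x_0&\mapsto\big(0,\ \varphi(u),\ (a-\operatorname{dist}(u,\Xi))_+\big),\\(j,\xi,z)&\mapsto\big(j+1,\ \xi,\ \min\{z,(\pi_\xi^{(j+1)}u^{(1)})_+\}\big)&&(j<N-2),\\(j,\xi,z)&\mapsto(N-1,\ \xi,\ z)&&(j\ge N-2),\end{aligned}$$
where $z=0$ always remains $0$.

Give the triples the metric $\max\{a|j-j'|,\|\xi-\xi'\|,|z-z'|\}$. Two triples either share $(j,\xi)$, or one has $z=0$, or they are at least $a$ apart. In each case a step of the dynamics does not increase their distance, and the placement multiplies it by a factor between $1$ and $4\Lambda+2$. The dynamics are $2$-Lipschitz in $u$ for this metric, and $x_0$ is at least $1$ from all other states. So Assumption 1 holds with $L,\gamma_j\le C_2$, independently of $c_0$. By (3) and $\sigma\le\varepsilon/N$, noise moves $y(N)$ by at most $C_3\varepsilon$.

*The reachable set reveals a bit.* Let $\xi^*$ be the first matched point in a fixed order, let $c=a(N-1)$, and put
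$$y^*=h\big(\xi^*,c,a,P_{\xi^*}(c,a)+a\big).$$
If $\chi_{\xi^*}=1$, the input $\xi^*$ followed by the password and one more input gives $y^*\in\mathcal R_N$.

Suppose $\chi_{\xi^*}=0$. By (9) and the derivative bound, the first entry of $y^*$ exceeds $h^{(1)}(\xi^*,c,0,0)$ by at least $a/2-\sigma$. A noise-free output at time $N$ with $\|\xi-\xi^*\|<4a$ exceeds that value by at most $\sigma+L\|\xi-\xi^*\|$. Since $\xi$ is part of the output, every noise-free output at time $N$ is at least
$$\min\{4a,\ (a/2-2\sigma)/(L+1)\}$$
from $y^*$. Fix $c_0$ so that this exceeds $(C_3+2)\varepsilon$. A set $\hat{\mathcal R}_N$ satisfying (2) then contains $y^*$ exactly when $\chi_{\xi^*}=1$.

*The experiments hide it.* Use exact resets and $w=0$, and let $v$ cancel the difference in (9) at $\xi^*$. The outputs are those obtained with $z=0$ at $\xi^*$, unless an experiment matches all $N-2$ signs of $\pi_{\xi^*}$.

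Condition on everything except $(\pi_{\xi^*},\chi_{\xi^*})$, and run the algorithm against the outputs with $z=0$ at $\xi^*$. It tries at most $2^{N-4}$ sign patterns, so it misses the password with probability at least $3/4$. In that case the real run is identical and its answer is independent of $\chi_{\xi^*}$. The error probability is at least $\frac89\cdot\frac34\cdot\frac12=\frac13$. The plant was drawn independently of $h$, so averaging yields a fixed plant with this error probability. ∎

**Remark 2.** The sensor of Lemma 1 with first channel $x^{(n)}+g$ and small $\theta$ satisfies the hypotheses of both theorems. Take bounded gains and $N=\lceil\log^2(1/\varepsilon)\rceil$. For a suitable constant $c$, polynomially many experiments suffice when $\sigma\le\varepsilon^\kappa/\log^c(1/\varepsilon)$, and do not suffice when $\sigma=\varepsilon^\kappa\log^c(1/\varepsilon)$. Trying all grid words still succeeds at the larger noise level, so the threshold concerns the amount of data.

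Linear sensors with bounded coefficients and last coefficient at least $1/2$ fall under Theorem 3 for every non-integer $\kappa>1$. For them, even when drawn at random, no fixed power of $\varepsilon$ is a sufficient noise level in all dimensions.

### 3.3 Control Phase

We now work along one trajectory from an arbitrary initial state. We assume that $n$ and $\eta$, or upper bounds on them, are known, and that one input moves the state.

**Assumption 3.** For a known $\mu\in(0,1]$, we have $\|f(x,u)-f(x,u')\|\ge\mu\|u-u'\|$ whenever $u$ and $u'$ differ only in their first entry.

The benchmark is a controller that knows the model and measures the state.

**Definition 2.** Sets $\Omega_0,\dots,\Omega_N\subseteq\mathcal X$ form an *$\varepsilon$-robust family* if $h(\Omega_0)+\varepsilon\mathbb B\subseteq\mathcal Y$ and every $x\in\Omega_i$ has an input $u$ with $(f(x,u)+\varepsilon\mathbb B)\cap\mathcal X\subseteq\Omega_{(i-1)_+}$.

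In this subsection the parameters are
$$\ell=\lceil4n(\kappa+1)\rceil,\quad G=G_{\ell+1},\quad C=1+2\eta LG,\quad\delta=\frac1{\lceil4L/\varepsilon\rceil},$$
$$r=\Big(\frac{\beta\theta\mu\,\delta^{m+1}}{30C\ell}\Big)^2,\qquad t=\frac{\theta r^{\kappa+1}}5.$$
Let $\mathcal C$ be the set of centers of the $\delta^{-m}$ cubes of side $2\delta$ that tile $\mathcal U$. Draw dithers $\zeta_0,\dots,\zeta_{\ell-1}$ once, uniformly on $[-\delta,\delta]$ and independently of each other and of $h$. With $e_1$ the first unit vector, we apply
$$u(k)=c(k)+\zeta_{k\bmod\ell}\,e_1,\qquad c(k)\in\mathcal C.\tag{10}$$
For $k\ge\ell$, the *window* $z(k)$ consists of the phase $k\bmod\ell$, the commands $c(k-\ell),\dots,c(k-1)$, and the integers $\lfloor y^{(1)}(j)/t\rfloor$ for $k-\ell<j\le k$.

**Lemma 3.** Let Assumptions 1–3 hold and let $\sigma\le t/(LG)$. With probability at least $1-\beta$ over the sensor and the dithers, for all commands and admissible noise, $z(k)=z(k')$ implies $\|x(k)-x(k')\|\le\delta$.

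*Proof.* Cover $\mathcal X$ by at most $(C/t)^n$ balls of radius $t/(LG)$ centered in $\mathcal X$. Fix two centers, a phase and $\ell$ commands. Let $a_j,b_j$, $1\le j\le\ell$, be the resulting noise-free states under (10). Call this choice *bad* if, for every $j$,
$$\|a_j-b_j\|\ge r\quad\text{and}\quad|h^{(1)}(a_j)-h^{(1)}(b_j)|\le5t.$$

Call step $j$ *stale* if $a_j$ is closer than $r$ to some $a_i$ or $b_i$ with $1\le i<j$. Each step uses a different dither. By Assumption 3, the dither values that bring $a_j$ within $r$ of a given point form a set of diameter at most $2r/\mu$. Given the earlier dithers, step $j$ is therefore stale with probability at most $q=2\ell r/(\mu\delta)$.

If $\|a_j-b_j\|\ge r$ for all $j$, the non-stale pairs form an $r$-fresh list. By (4), given the dithers, the choice is bad with probability at most $r^{\ell'}$, where $\ell'$ counts the non-stale steps. Conditioning step by step gives
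$$\mathbb E\,r^{\ell'}\le(q+r)^\ell\le\big(3\ell r/(\mu\delta)\big)^\ell.$$
Since $2n(\kappa+1)\le\ell/2$, the probability of any bad choice is at most
$$\ell\Big(\frac Ct\Big)^{2n}\Big(\frac{3\ell r}{\mu\delta^{m+1}}\Big)^\ell\le\Big(\frac{30C\ell\sqrt r}{\theta\mu\delta^{m+1}}\Big)^\ell=\beta^\ell\le\beta.$$

Suppose no choice is bad and $z(k)=z(k')$. Take the centers covering $x(k-\ell)$ and $x(k'-\ell)$. By (3), the true states stay within $t/L$ of $a_j$ and $b_j$, and the measurements stay within $2t$ of $h(a_j)$ and $h(b_j)$. Thus $|h^{(1)}(a_j)-h^{(1)}(b_j)|\le5t$ for all $j$, so $\|a_j-b_j\|<r$ for some $j$. Hence $\|x(k)-x(k')\|\le Gr+2t\le\delta$. ∎

The controller combines a finite-window abstraction [21] with optimism about untried commands [22]. Its data are the observed transitions $(z(j),c(j),z(j+1))$ and a mark on each window that has occurred with $y\notin\mathcal Y$.

Let $\hat{\mathcal R}(z,c)$ be the set of recorded successors of $(z,c)$, which may be empty. Put
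$$\operatorname{Pre}(V)=\{z:\ \hat{\mathcal R}(z,c)\subseteq V\text{ for some }c\in\mathcal C\}.$$
The terminal set $V_0$ is the largest set of unmarked windows with $V_0\subseteq\operatorname{Pre}(V_0)$, and $V_{i+1}=\operatorname{Pre}(V_i)$. Unseen windows belong to every $V_i$, so these sets are computed on the finite recorded graph. At time $k$ we solve
$$\min_{0\le i\le N,\ c\in\mathcal C}\ i\qquad\text{s.t.}\qquad z(k)\in V_i,\quad\hat{\mathcal R}(z(k),c)\subseteq V_{(i-1)_+}.\tag{11}$$

**Algorithm 2 (Output-feedback predictive control).** Use arbitrary commands for $k<\ell$. At each $k\ge\ell$:

1. Measure $y(k)$, form $z(k)$, and update the data and the sets $V_i$.
2. Solve (11), breaking ties by any stage cost. If it is infeasible, choose any command.
3. Apply (10).

**Theorem 4.** Let Assumptions 1–3 hold and let $\sigma\le t/(LG)$. With probability at least $1-\beta$, the following hold for every initial state and all admissible noise.

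(i) The data change at most $Q=1+2\ell(C/t)^n(5\delta^{-m})^{\ell+1}$ times. With the other parameters fixed, $Q=\varepsilon^{-O(\kappa nm)}$ as $\varepsilon\to0$.

(ii) If (11) is feasible at time $k$ with value $i$ and the data do not change at time $k+1$, then it is feasible at time $k+1$ with value at most $(i-1)_+$. Value $0$ at time $k$ implies $y(k)\in\mathcal Y$.

(iii) For any $\varepsilon$-robust family, (11) is feasible whenever $k\ge\ell$ and $x(k)\in\Omega_N$. If $\Omega_N=\mathcal X$, it is feasible for all $k\ge\ell$, and $y(k)\notin\mathcal Y$ at no more than $\ell+N(Q+1)$ time steps.

*Proof.* (i) Fix a phase, $\ell+1$ commands and a center of the cover in Lemma 3. This determines the next $\ell+1$ measurements to within $2t$, which leaves at most five values for each quantized output. So there are at most $(Q-1)/2$ distinct transitions, and at most $(Q+1)/2$ windows to mark.

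(ii) If the data do not change, the new transition was already recorded, so $z(k+1)\in V_{(i-1)_+}$. Every window of $V_j$ has a command that satisfies (11) with index $j$. Windows of $V_0$ are unmarked, which gives the last claim.

(iii) Work on the event of Lemma 3. Let $W_i$ be the set of windows that have occurred so far with the state in $\Omega_i$. Take $z\in W_i$, a corresponding state $x\in\Omega_i$, its input $u$ from Definition 2, and a command $c$ within $\delta$ of $u$.

Every recorded transition from $(z,c)$ started within $\delta$ of $x$ and used an input within $2\delta$ of $u$. It therefore ended within $3L\delta+\sigma\le\varepsilon$ of $f(x,u)$, hence in $\Omega_{(i-1)_+}$. Thus $W_i\subseteq\operatorname{Pre}(W_{(i-1)_+})$.

If $i=0$, every occurrence of $z$ had output within $L\delta+\sigma\le\varepsilon$ of $h(x)$, so $z$ is unmarked. By maximality $W_0\subseteq V_0$, and by induction $W_i\subseteq V_i$. This proves feasibility.

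If $\Omega_N=\mathcal X$, the times $k\ge\ell$ split into at most $Q+1$ intervals with constant data. By (ii), each contains at most $N$ violations. ∎

**Remark 3.** The controller does not know the family $\Omega_i$. On the event of the theorem, infeasibility of (11) certifies that the current state lies in $\Omega_N$ for no $\varepsilon$-robust family.

## 4. Illustrative Example

The following plant shows that Theorem 4 fails without Assumption 2, even when the model is known. Let $T$ be the odd function that equals $2\lambda$ on $[0,3]$, equals $6(4-\lambda)$ on $[3,4]$, and vanishes beyond $4$. Take $\mathcal X=[-8,8]^2$, $\mathcal Y=[-1,1]$ and
$$f(x,u)=\big((|x^{(2)}|-2)_+,\ \ T(x^{(2)})+u\big).$$

*Linear sensor.* Let $h(x)=x^{(1)}$ and $0<\sigma\le1$. If $|x^{(2)}|>2$, a violation follows within two noise-free steps, whatever the inputs. Compare a noise-free continuation with one that receives a single disturbance $\sigma$ in $x^{(2)}$. While both satisfy $|x^{(2)}|\le2$, they give the same outputs and receive the same inputs, and their difference doubles at each step. One of them must therefore leave this strip. Repeating the argument shows that every deterministic output-feedback controller can be forced to violate the constraint infinitely often.

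*Perturbed sensor.* Let $h(x)=x^{(1)}+g(x)$, with $g$ from Lemma 1, non-integer $\kappa>1$, and $\theta$ so small that $|g|\le1/2$. For $\varepsilon=1/4$, put
$$\Omega_0=\varepsilon\mathbb B,\qquad\Omega_1=\{|x^{(2)}|\le\varepsilon\},\qquad\Omega_2=\{|x^{(2)}|\le\tfrac12\text{ or }|x^{(2)}|\ge4\},$$
$$\Omega_3=\Omega_2\cup\{2\le|x^{(2)}|\le3\},\qquad\Omega_4=\mathcal X.$$
On $\Omega_2$ we have $|T|\le1$, so $x^{(2)}$ can be sent to $0$. On the rest of $\Omega_3$, it can be sent to a value of modulus at least $5$. From any state, the interval $T(x^{(2)})+[-1,1]$ contains a point whose modulus is at most $\frac14$, equal to $\frac94$, or at least $\frac{17}4$.

These sets are therefore an $\varepsilon$-robust family, and Assumption 3 holds with $\mu=1$. By Theorem 4, for sufficiently small $\sigma>0$, Algorithm 2 makes finitely many violations with probability at least $1-\beta$, knowing neither $f$ nor $g$.

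## 5. Conclusion

A small random distortion of one sensor can replace observability assumptions on a Lipschitz plant. With resets and polynomially growing gains, it yields two-sided reachable sets from polynomially many experiments, without knowledge of the output map or the state dimension. In general this is possible up to noise of order $\varepsilon^\kappa$ and not beyond, in the sense of Remark 2. With a nondegenerate input, a dimension bound and smaller noise, output feedback matches robust model-based state feedback up to polynomially many violations.

The guarantees concern a random sensor and do not certify a prescribed one. The controller may violate constraints while it learns. Only the noise exponent of the learning phase is shown to be sharp; the optimal exponents for the numbers of experiments and violations remain open.

## References

[1] M. Farjadnia, A. Alanwar, M. U. B. Niazi, M. Molinari, K. H. Johansson, Robust data-driven predictive control of unknown nonlinear systems using reachability analysis, arXiv:2211.05867.

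[2] J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor, A note on persistency of excitation, Systems & Control Letters 54 (2005).

[3] E. F. Moore, Gedanken-experiments on sequential machines, in: Automata Studies, 1956.

[4] A. Alanwar, A. Koch, F. Allgöwer, K. H. Johansson, Data-driven reachability analysis from noisy data, IEEE Trans. Automatic Control 68 (2023).

[5] Y. Huang et al., Certifying plans under model mismatch: a trilemma for reachability from scarce data, arXiv:2608.02453.

[6] D. Ho, H. M. Le, J. C. Doyle, Y. Yue, Online robust control of nonlinear systems with large uncertainty, arXiv:2103.11055.

[7] J. M. Manzano, D. Limon, D. Muñoz de la Peña, J.-P. Calliess, Robust learning-based MPC for nonlinear constrained systems, Automatica 117 (2020).

[8] F. Takens, Detecting strange attractors in turbulence, Lecture Notes in Mathematics 898, 1981.

[9] D. Aeyels, Generic observability of differentiable systems, SIAM J. Control Optim. 19 (1981).

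[10] T. Sauer, J. A. Yorke, M. Casdagli, Embedology, J. Stat. Phys. 65 (1991).

[11] J. Stark, Delay embeddings for forced systems I: deterministic forcing, J. Nonlinear Sci. 9 (1999).

[12] K. Barański, Y. Gutman, A. Śpiewak, Prediction of dynamical systems from time-delayed measurements with self-intersections, arXiv:2212.13509.

[13] A. Śpiewak, On the regularity of time-delayed embeddings with self-intersections, arXiv:2505.06712.

[14] A. Eftekhari, H. L. Yap, M. B. Wakin, C. J. Rozell, Stabilizing embedology: geometry-preserving delay-coordinate maps, arXiv:1609.06347.

[15] B. A. Trakhtenbrot, Ya. M. Barzdin, Finite Automata: Behavior and Synthesis, North-Holland, 1973.

[16] Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. E. Schapire, L. Sellie, Efficient learning of typical finite automata from random walks, Information and Computation 138 (1997).

[17] D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms, J. ACM 51 (2004).

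[18] L. D. Pitt, Local times for Gaussian vector fields, Indiana Univ. Math. J. 27 (1978).

[19] J. E. Hopcroft, R. M. Karp, A linear algorithm for testing equivalence of finite automata, technical report, Cornell University, 1971.

[20] D. Angluin, Learning regular sets from queries and counterexamples, Information and Computation 75 (1987).

[21] T. Moor, J. Raisch, Supervisory control of hybrid systems within a behavioural framework, Systems & Control Letters 38 (1999).

[22] R. I. Brafman, M. Tennenholtz, R-max: a general polynomial time algorithm for near-optimal reinforcement learning, J. Mach. Learn. Res. 3 (2002).
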